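# Convergence Theory of Ising Machines Without Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moore, Richey and Martin gave linear constraints that remove all spurious local minima from an Ising circuit. Their theorem does not bound the time needed to reach the ground state. We place their constraints at $\theta=1$ in a family of linear programs of equal size and prove two results: (1) Local minima for block updates disappear at an explicit threshold for $\theta$, above which convergence is geometric. Under the original constraints, two-spin updates find the ground state of $m$ spins of degree at most $\Delta$ in at most $12\Delta m^2$ expected steps, whatever the coefficients. (2) Under the original constraints, single-spin Glauber dynamics with reheating pulses converges in polynomial time, while on some instances every non-increasing temperature schedule needs $2^{\Omega(m^{1/3})}$ steps.

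## 1 Introduction

An Ising machine computes by relaxing. The input is pinned on some spins, the others lose energy, and the answer is read from the state in which they settle. A designer must make the correct answer the ground state, and must also make sure that the machine gets there.

The first task is a linear programming problem [1]. Moore, Richey and Martin took a step towards the second. They proved [1, Theorem 5.8 and Corollary 5.9] that if a Hamiltonian $H$ with output couplings $J$ satisfies
$$H(x,f(x))-H(x,y)<(f(x)-y)^\top J\,(f(x)-y)\qquad\text{for all }y\ne f(x),\tag{1}$$
then $f(x)$ is the only local minimum of $H(x,\cdot)$. Their introduction also asserts rapid convergence under low-temperature Glauber dynamics, but no time bound is proved.

Earlier work on local search does not settle this question. There are landscapes in which every descent from some state is exponentially long [2, 3], but (1) always leaves a short descent. Random descent is fast on the conditionally-smooth landscapes of [4]. Random block updates find approximate ground states on graphs of polynomial growth [5], and local search is exact on perturbation-stable ferromagnetic Potts models [6]. In continuous optimization, the analogue of (1) is the Minty condition, under which an ellipsoid method finds approximate stationary points in polynomial time [7]. That method is not a local spin dynamics.

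This paper multiplies the right side of (1) by a parameter $\theta$. The constraints stay linear, and they weaken as $\theta$ decreases. We prove two main results for circuits with $m$ free spins:

1. **A threshold for block updates.** Suppose a random update block containing a spin omits any given neighbor with probability $\kappa$. Then $\theta\ge\kappa$ eliminates spurious local minima, and $\theta>\kappa$ gives geometric convergence (Theorem 3.5). The theorem of [1] is the case $\theta=\kappa=1$. Under (1) itself, two-spin updates reach the ground state in $O(m^3)$ expected steps, independently of the coefficients (Theorem 3.6). On a square lattice, any fixed $\theta>0$ suffices with blocks of constant size.

2. **Reheating is sufficient and necessary for single-spin updates.** Under (1), Glauber dynamics with a pulsed temperature schedule converges in time polynomial in $m$ and the bit length of the coefficients (Theorem 4.1). In contrast, some Hamiltonians satisfying (1) defeat every non-increasing schedule for $2^{\Omega(m^{1/3})}$ steps (Theorem 4.4). This covers every constant temperature, so the convergence asserted in [1] does not follow from (1).

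Like the program in [1], ours have exponentially many constraints. The lower bound concerns feasible points of that program, and we do not claim that its $L^1$-minimizer is slow.

### 1.1 Outline

Section 2 introduces the linear programs. Sections 3 and 4 prove the two main results. Section 5 shows that the threshold is sharp and compares the circuits available at different values of $\theta$.

## 2 Ising Circuits and Funnels

We use the circuit model of [1], with $\Sigma=\{-1,1\}$. Auxiliary spins are counted as extra outputs.

**Definition 2.1 (Circuit).** A *circuit* $(n,m,f)$ is a function $f:\Sigma^n\to\Sigma^m$. A *Hamiltonian* has the form $H(x,y)=A(x)\cdot y+y^\top Jy$, with $A$ affine and $J$ strictly upper triangular. It *encodes* the circuit if $f(x)$ is the unique minimizer of $H(x,\cdot)$ for every $x$.

Throughout, $G$ is a graph on $[m]$ containing every pair with $J_{ij}\neq0$. It has $\#G$ edges, and the integer $\Delta\ge1$ bounds its degrees.

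**Definition 2.2 (Excess energy).** Fix $x$ and put $z=f(x)$. Identify a state $y$ with the set $S$ of positions where it differs from $z$, and with the indicator $u\in\{0,1\}^m$ of $S$. Its *excess energy* is $E(S)=H(x,y)-H(x,z)$.

Substituting $y_i=z_i(1-2u_i)$ gives
$$E(S)=c(S)+Q(S),\qquad c(S)=\sum_{i\in S}c_i,\qquad Q(S)=\sum_{\{i,j\}\subseteq S}Q_{ij},$$
where $c_i=E(\{i\})$ and $Q_{ij}=4J_{ij}z_iz_j$ for $i<j$. In particular $Q(S)=(z-y)^\top J(z-y)$. Every multilinear quadratic polynomial in $u$ without constant term arises in this way.

The *field* on bit $i$ is $g_i(S)=E(S\cup\{i\})-E(S\setminus\{i\})$. We put
$$D(S):=\sum_{i\in S}g_i(S)=c(S)+2Q(S)=E(S)+Q(S).\tag{2}$$

**Definition 2.3 (Funnel).** For $\theta\ge0$, we call $E$ a *$\theta$-funnel* if $E(S)+\theta Q(S)>0$ for all $S\ne\emptyset$.

Condition (1) says that $E$ is a $1$-funnel, or equivalently that $D>0$ on nonempty sets. Up to scaling, requiring a $\theta$-funnel at every input gives the linear constraints
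$$H(x,y)-H(x,f(x))+\theta\,(f(x)-y)^\top J(f(x)-y)\ge1\qquad\text{for all }x\text{ and }y\neq f(x).\tag{$\mathrm{LP}_\theta$}$$
The case $\theta=0$ is the ordinary encoding problem.

**Lemma 2.4.** Let $E$ be a $\theta$-funnel with $\theta>0$. Write $Q(S)=Q^+(S)-Q^-(S)$ by separating the positive and negative $Q_{ij}$. Then every $c_i$ is positive, and for $S\ne\emptyset$,
$$E(S)>\frac{\theta}{1+\theta}\,c(S),\qquad Q^-(S)\le\frac{\Delta}{1+\theta}\,c(S).$$
Moreover, $E$ is a $\theta'$-funnel for $0\le\theta'\le\theta$. For solutions of $\mathrm{LP}_\theta$ we have $E(S)\ge1$.

*Proof.* The funnel condition on singletons gives $c_i>0$, and $\mathrm{LP}_\theta$ gives $c_i\ge1$. Both lower bounds on $E$ now follow from $(1+\theta)E=(E+\theta Q)+\theta c$. The condition on a pair gives $-Q_{ij}<(c_i+c_j)/(1+\theta)$, which we sum over the negative edges inside $S$. Finally, $E+\theta'Q$ is a convex combination of $E$ and $E+\theta Q$. ∎

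**Remark 2.5.** For $\theta>0$ the funnel condition reads $\langle\nabla E(u),u\rangle>(1-1/\theta)E(u)$. When $\theta>1$ this is a discrete form of quasar-convexity (see [7, Definition 1.8]), and fast descent is to be expected. When $\theta\le1$, the best single flip may remove an arbitrarily small fraction of the energy.

## 3 Elimination of Local Minima for Block Updates

### 3.1 Block Schemes

**Definition 3.1 (Block scheme).** A *block scheme* with parameters $(p,\kappa)$, where $p>0$ and $0\le\kappa\le1$, is a random set $B\subseteq[m]$ such that
$$\mathbb P[i\in B]=p\ \text{ for all }i,\qquad \mathbb P[i,j\in B]=(1-\kappa)p\ \text{ for all edges }ij\text{ of }G.$$
A state is a *local minimum* for the scheme if no change confined to one possible block lowers its energy. It is *spurious* if it differs from $z$.

One step of the *dynamics at temperature $T$* draws $B$ and resamples its spins with weights $e^{-E/T}$, keeping the others fixed. At $T=0$ it chooses a minimizer uniformly. The dynamics uses no knowledge of $z$.

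**Example 3.2.**

- *Single spins.* A uniform singleton has $p=1/m$ and $\kappa=1$. This gives Glauber dynamics and the local minima of [1].
- *Edges.* List each edge once and each singleton $\{i\}$ exactly $\Delta-\deg i$ times, and draw uniformly. The list has at most $\Delta m$ entries, so $p\ge1/m$ and $\kappa=1-1/\Delta$.
- *Boxes.* On a periodic square lattice of side greater than $\max(\ell,2)$, a uniform $\ell\times\ell$ box has $p=\ell^2/m$ and $\kappa=1/\ell$.

Averaging over moves towards the optimum is a standard device in local search, used for example in [5, 6]. Here it produces exactly the funnel constraints.

**Lemma 3.3 (Averaging).** For every $S$,
$$\mathbb E\big[E(S)-E(S\setminus B)\big]=p\,\big(E(S)+\kappa Q(S)\big).$$

*Proof.* A term $c_i$ of $E(S)$ disappears with probability $p$. A nonzero term $Q_{ij}$ disappears when $B$ meets $\{i,j\}$, which has probability $2p-(1-\kappa)p=(1+\kappa)p$. ∎

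### 3.2 Counting Energy Scales

To remove the size of the coefficients from our bounds, we count the scales that the energy can occupy, in the spirit of Radzik [8]. An *octave* is an interval $[s,2s]$ with $s>0$.

**Lemma 3.4.**

1. The nonempty subset sums of $N$ positive numbers are covered by $N$ octaves.
2. Let $E\geq 0$, and let $\mathcal X$ be a set of states whose energies are covered by $N$ octaves. Suppose that a zero-temperature step from any $S\in\mathcal X$ lowers the energy by at least $\gamma E(S)$ in expectation, where $\gamma>0$. Then the expected number of steps taken from $\mathcal X$ is at most $2N/\gamma$.

*Proof.* (1) Sort the numbers as $v_1\le\dots\le v_N$, with prefix sums $P_j$ and $P_0=0$. Given a subset sum $\sigma$, choose $j$ with $P_{j-1}<\sigma\le P_j$. The subset must contain an index at least $j$, so $\sigma\ge v_j$. Hence $\sigma\in[P_j/2,P_j]$.

(2) The energy never increases. The steps starting in an octave $[s,2s]$ therefore lower it by at most $2s$ in total. Each such step from $\mathcal X$ has conditional expected decrease at least $\gamma s$, so their expected number is at most $2/\gamma$. ∎

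### 3.3 Convergence

**Theorem 3.5 (Local minima and convergence).** Let $E$ be a $\theta$-funnel with $\theta>0$, and take a block scheme with parameters $(p,\kappa)$.

1. If $\theta\ge\kappa$, there is no spurious local minimum.
2. If $\theta>\kappa$, put $\gamma=p(1-\kappa/\theta)$. At any temperature $T$,
$$\mathbb E\,E(S_t)\le(1-\gamma)^tE(S_0)+\frac{mT\ln2}{1-\kappa/\theta}.$$
For solutions of $\mathrm{LP}_\theta$, this also bounds the probability of a wrong output at time $t$.
3. If $\theta>\kappa$ and $T=0$, the expected time to reach the ground state from any state is at most
$$2\gamma^{-1}(m+\#G)\,\lceil\log_2(2+2\Delta/\theta)\rceil.$$

*Proof.* (1) By Lemma 2.4, $E$ is a $\kappa$-funnel. The average in Lemma 3.3 is then positive for $S\ne\emptyset$, so some block lowers the energy.

(2) We have
$$p(E+\kappa Q)=\gamma E+\frac{p\kappa}{\theta}(E+\theta Q)\ge\gamma E.\tag{3}$$
A Boltzmann distribution on $2^{\#B}$ states has mean energy at most its minimum energy plus $T\,\#B\ln2$. That minimum is at most $E(S\setminus B)$, and $\mathbb E\,\#B=pm$. Therefore
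$$\mathbb E[E(S_{t+1})\mid S_t]\le(1-\gamma)E(S_t)+pmT\ln2.$$
Iterating gives the bound. The last claim is Markov's inequality, since wrong states have $E\ge1$.

(3) Put $P(S)=c(S)+Q^+(S)$, a subset sum of at most $m+\#G$ positive numbers. Lemma 2.4 gives $Q^-\le\Delta E/\theta$, so $E\le P\le(1+\Delta/\theta)E$. The positive energies are thus covered by $(m+\#G)\lceil\log_2(2+2\Delta/\theta)\rceil$ octaves. Apply Lemma 3.4 and (3). ∎

For example, on a square lattice, boxes of side $\lceil2/\theta\rceil$ reach the ground state in $O_\theta(m^2)$ expected steps, however small $\theta$ is. Since edges have $\kappa<1$, the theorem also applies under the original condition (1). There we can sharpen it.

**Theorem 3.6 (Two-spin updates).** If $E$ is a $1$-funnel, zero-temperature edge dynamics reaches the ground state from any state in at most $12\Delta m^2$ expected steps.

*Proof.* Consider first the states with $Q(S)<0$. They satisfy $c(S)/2<E(S)<c(S)$, so their energies are covered by $2m$ octaves. By (3), the rate of decrease is at least $1/(\Delta m)$. They account for at most $4\Delta m^2$ expected steps.

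On nonempty states with $Q(S)\ge0$, Lemma 3.3 gives the better rate $1/m$. Let $P=c+Q^+$ as before.

- If $P\ge\Delta c$, then $Q^-\le P/2$, so $P/2\le E\le P$. These energies need at most $2(m+\#G)\le3\Delta m$ octaves.
- Otherwise $c\le E\le\Delta c$. These energies need at most $m\lceil\log_2(2\Delta)\rceil\le\Delta m$ octaves.

These states account for at most $8\Delta m^2$ expected steps. ∎

**Remark 3.7.** The order $m^2$ is optimal for bounded degree. On a path, take $E=\sum_{i=1}^m3^{-i}(u_i-u_{i-1})^2$ with $u_0=0$. A run of ones starting at $i$ contributes at least $3^{-i}$ to $E$ and more than $-3^{-i}$ to $Q$, so $E$ is a $1$-funnel. The state $\{i,\dots,m\}$ changes only when the block contains $i$, and then loses its first one or two elements. Since $p=2/(m+1)$, descent from $[m]$ takes at least $m(m+1)/4$ expected steps.

## 4 Single-Spin Dynamics

For Glauber dynamics, Theorem 3.5 gives fast convergence whenever $\theta>1$. Condition (1) lies exactly on the threshold, and there the outcome depends on the temperature schedule.

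### 4.1 Reheating Succeeds

In a $1$-funnel, if no flip gains much energy, then no wrong spin is held firmly. A small amount of heat can then start a profitable two-spin move.

Let $\delta\le E(S)\le W$ for all $S\neq\emptyset$, where $\delta>0$, and let $0<\varepsilon<1$. Put
$$N=\lfloor\log_2(W/\delta)\rfloor+1,\qquad b=\ln(7N/\varepsilon),\qquad W_j=2^{-j}W.$$
The *pulsed schedule* has stages $j=0,\dots,N-1$. Each stage consists of $\lceil128bm^3\rceil$ rounds of two Glauber updates. Independently in each round, with probability $1/(8m)$, the first update is a *pulse* at temperature $W_j/(16bm^2)$. All other updates have temperature zero. The schedule does not depend on the state.

**Theorem 4.1 (Reheating).** If $E$ is a $1$-funnel, the pulsed schedule ends in the ground state with probability at least $1-\varepsilon$, from any initial state. It uses $O(m^3Nb)$ single-spin updates.

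*Proof.* We use an exponential drift argument, as in [9]. Fix a stage $j$ with pulse temperature $T$, and put
$$\lambda=2b/W_j,\qquad \eta=1/(64m^3),\qquad\text{so that}\quad\lambda T=1/(8m^2).$$
Let $V$ and $V'$ be the values of $e^{\lambda E}$ before and after a round starting at $S$. Only a pulse can raise the energy. Hence
$$\mathbb E\,(V'/V-1)^+\le\frac1{8m}\sup_{d>0}\frac{e^{\lambda d}-1}{1+e^{d/T}}\le\frac1{8m}\sup_{d>0}\lambda de^{-d/(2T)}\le\frac{\lambda T}{8m}=\eta.\tag{4}$$
We claim that
$$\mathbb E\,(1-V'/V)^+\ge2\eta\qquad\text{whenever }\lambda E(S)\ge1.\tag{5}$$
The function $\phi(s)=1-e^{-s}$ is increasing and subadditive on $[0,\infty)$. Put $\Gamma=\sum_{i\in S}g_i(S)^+$.

*Case $\Gamma\ge T$.* The first update has temperature zero with probability at least $7/8$. The left side of (5) is therefore at least
$$\frac7{8m}\sum_{i\in S}\phi(\lambda g_i^+)\ge\frac7{8m}\phi(\lambda T)\ge\frac{7\lambda T}{16m}\ge2\eta.$$

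*Case $\Gamma<T$.* Here $k=\#S\ge2$, since a singleton would have $E(S)=\Gamma<1/\lambda$. As $D(S)>0$, every $i\in S$ has $g_i>-T$. A pulse at such an $i$ thus removes it with probability at least $1/(1+e)>1/4$.

For distinct $i,l\in S$, put $d_{il}=E(S)-E(S\setminus\{i,l\})=g_i+g_l-Q_{il}$. By (2),
$$\sum_{\{i,l\}\subseteq S}d_{il}=(k-1)D(S)-Q(S)=(k-2)D(S)+E(S)\ge E(S).$$
If a pulse removes $i$ and the second update selects $l$, the round ends with energy at most $E(S)-d_{il}$. Counting both orders, the left side of (5) is at least
$$\frac1{8m}\cdot\frac2{4m^2}\sum_{\{i,l\}\subseteq S}\phi(\lambda d_{il}^+)\ge\frac{\phi(1)}{16m^3}\ge2\eta.$$
This proves (5).

If $\lambda E(S)<1$, then $V<e$. So (4) and (5) give $\mathbb E V'\le(1-\eta)V+2e\eta$ at every state. If the stage starts with $E\le W_j$, it ends with
$$\mathbb EV\le e^{-2b}e^{2b}+2e<7.$$
It therefore ends with $E>W_{j+1}$ with probability at most $7e^{-b}=\varepsilon/N$. If no stage fails, the final energy is at most $W_N<\delta$, and hence zero. ∎

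### 4.2 A Slow Quench

We first build a $1$-funnel that is slow at temperature zero. As in the construction of [3], large weights act in one direction along a chain of gadgets and small weights act in the other. The new requirement is to keep $D$ positive.

Take $K$ gadgets, each with three bits $(u_k,v_k,w_k)$. Set
$$\mu_k=100^{K-k},\qquad M_k=100^{K+3k},\qquad L_k=100M_k,\qquad N_k=100L_k.$$
Let $\nu_k=\sum_{j<k}(u_j+v_j+w_j)$, and define
$$E_K=\sum_{k=1}^K\Big[L_k(u_k+v_k-u_kv_k)+M_kw_k(1-2u_k+2v_k)-w_k\sum_{j<k}N_jv_j+\mu_k(3v_k-u_k-4v_k\nu_k)\Big].$$

**Lemma 4.2.** $E_K$ is a $1$-funnel, and all its fields are nonzero integers. A zero-temperature update obeys these rules:

- $u_k$ takes the value of $v_k$.
- $w_k$ becomes $1$ exactly when $(u_k,v_k)=(1,0)$.
- $v_k$ becomes $1$ exactly when either some $w_l$ with $l>k$ equals $1$, or $u_k=1$, $w_k=0$ and $\nu_k\ge1$.

*Proof.* Put $r_k=4\sum_{l>k}\mu_lv_l$. The weights satisfy
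$$0\le r_k<\mu_k/24,\qquad \sum_{j<k}N_j<M_k/99,\qquad \mu_k(4+4\nu_k)<M_k/100.$$
These bounds give the stated signs for the three fields
$$\begin{aligned}
g(u_k)&=L_k(1-v_k)-2M_kw_k-\mu_k-r_k,\\
g(w_k)&=M_k(1-2u_k+2v_k)-\textstyle\sum_{j<k}N_jv_j-r_k,\\
g(v_k)&=L_k(1-u_k)+2M_kw_k-N_k\textstyle\sum_{l>k}w_l+\mu_k(3-4\nu_k)-r_k.
\end{aligned}$$
By (2), $D$ is obtained by doubling the quadratic terms. Thus $D=\sum_kD_k$, where
$$D_k=L_k(u_k-v_k)^2+M_kw_k(1-4u_k+4v_k)-2w_k\sum_{j<k}N_jv_j+\mu_k(3v_k-u_k)-2r_k(u_k+v_k+w_k).$$
If $u_k\ne v_k$, the first term makes $D_k$ positive. If $u_k=v_k$ and $w_k=1$, the second does. In state $110$ we have $D_k=2\mu_k-4r_k>0$, and in state $000$ we have $D_k=0$. ∎

Call a gadget *empty* in state $000$ and *armed* in state $110$. Call it *idle* in states $000,010,110$ and *firing* in states $100,101,001$. A *release* is a transition $110\to100$.

A configuration is *orderly* if all gadgets are idle except possibly one firing gadget, and a gadget in state $100$ has only empty gadgets below it. The *cascade* of a release of gadget $k$ lasts from that release until gadgets $1,\dots,k$ are all empty. It ends almost surely, since there are no spurious local minima.

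**Lemma 4.3 (Cascades).** Let $h\ge0$ be an integer and $k>960h$. At temperature zero, a release of gadget $k$ from an orderly configuration starts a cascade containing at least $2^h$ releases with probability at least $1/30$.

*Proof.* By the rules, an idle gadget stops being idle only through a release. A release requires all lower gadgets to be empty and all higher $w_l$ to be $0$. So in an orderly configuration no release occurs while a gadget is firing. A firing follows either $100\to000$ or $100\to101\to001\to000$, and the lower gadgets stay empty during state $100$. Orderly configurations therefore stay orderly.

We use induction on $h$, the case $h=0$ being trivial. Fix $j<k$. Suppose that after the release, the bits $w_k$, $v_j$, $u_j$ are selected in this order, as a subsequence, before $u_k$ is selected. This means winning three successive fair races against $u_k$, so it has probability $1/8$. It leaves gadget $j$ armed at the end of the firing.

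Among the $960$ gadgets just below $k$, the expected number armed at that time is thus at least $120$. At least $60$ are armed with probability at least $(120-60)/(960-60)=1/15$.

These gadgets are released in increasing order, and their cascades are disjoint parts of the cascade of $k$. By induction, each contains at least $2^{h-1}$ releases with conditional probability at least $1/30$. Two or more do so with probability at least
$$1-(29/30)^{60}-2(29/30)^{59}>1/2.$$
Multiplying by $1/15$ completes the induction. ∎

### 4.3 Cooling Fails

We now add a bath of bits whose thermal noise keeps the top gadget armed until the rest of the system has frozen.

**Theorem 4.4 (Cooling).** There is $\rho>0$ such that, for all large $m$, some $1$-funnel on $m$ spins with integer coefficients of $O(m^{1/3})$ bits has the following property. For every schedule $\infty\ge T_1\ge T_2\ge\dots\ge0$, Glauber dynamics from a uniformly random state visits the ground state within $2^{\rho m^{1/3}}$ steps with probability at most $2^{-\rho m^{1/3}}$.

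*Proof.* Let $K$ be large, and let $\Lambda$ be the power of two in $[N_K,2N_K)$. For each power of two $s\in[1/(2K),\Lambda]$, add $12000K$ *bath bits of size $s$*. Let $F$ be the total size of the bath bits that equal $1$, and put
$$E'=E_K+F\,(5-u_K-v_K+w_K).$$
This uses $O(K^2)$ bits. The new term adds $F(5-2u_K-2v_K+2w_K)\ge F$ to $D$, so $E'$ is a $1$-funnel.

A bath bit of size $s$ has field in $[3s,6s]$. When gadget $K$ is armed, its fields are
$$g(u_K)=-1-F,\qquad g(v_K)=3-4\nu_K-F,\qquad g(w_K)\ge1+F.\tag{6}$$

Put $t^*=2^{\lfloor(K-1)/960\rfloor}$. We show that the dynamics on $E'$ avoids the ground state for $t^*$ steps with probability bounded below by a positive constant.

Modify the chain so that a selected bit with $g\ne0$ and $|g|\ge KT_t$ always takes its lower-energy value. The two chains can be coupled to agree for $t^*$ steps, except with probability $t^*e^{-K}=o(1)$. We work with the modified chain. Call step $t$ *hot* if $T_t>\Lambda$, *warm* if $1/K\le T_t\le\Lambda$, and *cold* otherwise.

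*The bath.* Set $T_0=\infty$, and fix $t\le t^*$ and a size $s\le T_t$. Since the schedule is non-increasing, every update so far had temperature at least $s$. For $K>6$ the modification does not affect these updates on bits of size $s$. Each of them sets its bit to $1$ with conditional probability at least $1/(1+e^6)>1/500$.

Condition on the sequence of selected bits, and drive the updates by independent uniform variables. Looking at each bit's latest update, or at its initial value, shows that the number of ones of size $s$ after step $t$ dominates a $\mathrm{Bin}(12000K,1/500)$ variable. By Chernoff's bound, it is below $12K$ with probability at most $e^{-3K}$.

So with probability $1-o(1)$, it is at least $12K$ for all such $s$ and $t$. Call this event $\mathcal B$. On $\mathcal B$, no hot step up to $t^*$ reaches the ground state. We may therefore assume that there are fewer than $t^*$ hot steps, possibly none.

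*Arming the top gadget.* After the hot steps, consider the window ending with the $9K$-th selection among $u_K,v_K,w_K$ and the bits of size $\Lambda$. On $\mathcal B$ we have $F\ge3K\Lambda$ throughout this window. The contribution of $E_K$ to any field in gadget $K$ is at most $\Lambda$ in absolute value. Hence any of $u_K,v_K,w_K$ that is selected takes its armed value. All three are selected with probability at least
$$\Big(1-\big(1-\tfrac1{12000K+3}\big)^{3K}\Big)^3\ge\rho_0,$$
where $\rho_0>0$ is an absolute constant.

*Warm steps.* At a warm step $t\le t^*$, there is a size $s\in(T_t/2,T_t]$. On $\mathcal B$ this gives $F\ge6KT_t\ge6$ just before the step. By (6), an armed top gadget stays armed.

Let $\tau$ be the first time at which gadget $K$ is armed and all later steps are cold. We have shown that, with probability at least $\rho_0-o(1)$, the ground state is avoided up to time $\min(\tau,t^*)$.

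*Cold steps.* After $\tau$, every selected bit with $|g|\ge1$ takes its lower-energy value. In particular, the gadgets below $K$ obey Lemma 4.2. By (6), gadget $K$ can leave the armed state only through a release, and only when $\nu_K=0$ and $F<4$.

Bath bits of size at least $1$ can no longer turn on. So from the first such release onwards, $F<4+12000K<M_K/100$. Gadget $K$ then also obeys Lemma 4.2, except that it may move back and forth between $110$ and $100$ while the lower gadgets are empty.

This ends when $u_K$ or $w_K$ is selected in state $100$, and the two are equally likely. From that step on, ignoring bath updates, the gadgets evolve exactly as in a cascade of gadget $K$. By Lemma 4.3, with conditional probability at least $1/30$, the ground state is avoided for $t^*$ steps after $\tau$. The original chain therefore avoids it for $t^*$ steps with probability at least $\rho_0/60$, uniformly over schedules.

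*Amplification.* Take the sum of $K$ disjoint copies of $E'$, a $1$-funnel on $O(K^3)$ bits. Choose $K=\Theta(m^{1/3})$, and pad to $m$ bits with uncoupled bits of positive cost. Given which copy is selected at each step, the copies evolve independently, each under a non-increasing schedule. All of them visit their ground states within $t^*$ steps with probability at most $(1-\rho_0/60)^K$.

Finally, multiplying by a power of two makes the coefficients integers of $O(K)$ bits. This only rescales the temperatures. ∎

On these same Hamiltonians, Theorem 4.1 finds the ground state with probability $0.99$ in $O(m^{10/3}\log m)$ updates.

## 5 Sharpness of the Constraints

We first show that the threshold in Theorem 3.5 cannot be lowered for the schemes of Example 3.2.

**Proposition 5.1.** Let $G$ be $\Delta$-regular, and take one of the schemes of Example 3.2. For every $0\le\theta<\kappa$, some $\theta$-funnel on $G$ has a spurious local minimum.

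*Proof.* Let $e(S)$ count the edges inside $S$. Put $E(S)=\alpha\,\#S-e(S)$, where $(1+\theta)\Delta/2<\alpha<(1+\kappa)\Delta/2$. Since $e(S)\le\Delta\,\#S/2$, this is a $\theta$-funnel. In each scheme, a nonempty subset $R$ of a block has $e(R)\le(1-\kappa)\Delta\,\#R/2$. Hence
$$E([m]\setminus R)-E([m])=(\Delta-\alpha)\#R-e(R)>0.\qquad∎$$

One might instead hope to keep single flips and weaken (1) in some other linear way. At a fixed input this is impossible, apart from boundary points.

**Proposition 5.2.** Let $\mathcal K$ be a convex set of excess energies that contains all $1$-funnels. If no member has a spurious single-spin local minimum, then every member has $D\ge0$.

*Proof.* Suppose $E\in\mathcal K$ has $D(S)<0$. For $i\in S$, put $\alpha_i=-g_i(S)+D(S)/(2\#S)$, so that $\sum_{i\in S}\alpha_i>0$. Define
$$\tilde E(u)=\sum_{i\in S}\alpha_iu_i+t\Big(\sum_{\{i,j\}\subseteq S}(u_i+u_j-u_iu_j)+\sum_{i\notin S}u_i\Big).$$
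Doubling the quadratic terms in the bracket gives $\sum(u_i-u_j)^2+\sum_{i\notin S}u_i$. This vanishes at $\emptyset$ and $S$, and is at least $1$ elsewhere. So $\tilde E$ is a $1$-funnel for large $t$.

For large $t$, the fields of $E+\tilde E$ at $S$ are negative inside $S$ and positive outside. Thus $S$ is a spurious local minimum of $(E+\tilde E)/2\in\mathcal K$, a contradiction. ∎

Lowering $\theta$ below $1$ admits new circuits as well as new Hamiltonians.

**Proposition 5.3.** There is a circuit $(4,2,f)$ for which $\mathrm{LP}_\theta$ is feasible for every $\theta<1$, although every encoding has a spurious single-spin local minimum.

*Proof.* Write inputs and outputs in $\{0,1\}$ coordinates, and let $0<8\eta<1-\theta$. Take $H=\alpha_1y_1+\alpha_2y_2-y_1y_2$, where
$$\alpha_1=1-4\eta+2\eta x_1-(1-3\eta)x_2-3x_3+10x_4,$$
and $\alpha_2$ is obtained by exchanging $(x_1,x_2)$ with $(x_3,x_4)$.

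At $x=0$ the ground state is $00$. At any other input, some $\alpha_i$ lies outside $[-2,6]$ and neither is an integer. So the ground state $f(x)$ is unique, and it does not depend on $\eta$.

The funnel condition adds only two requirements: $\alpha_1+\alpha_2>1+\theta$ when $f(x)=00$, and $\alpha_1+\alpha_2<1-\theta$ when $f(x)=11$. At $x=0$ the first holds by the choice of $\eta$. Elsewhere both follow from the bound above, because output $00$ forces both $\alpha_i>0$ and output $11$ forces both $\alpha_i<1$.

Now let $\beta_1(x)y_1+\beta_2(x)y_2-qy_1y_2$ be any encoding. The inputs $1000$, $0100$ and $1100$ have outputs $11$, $10$ and $00$. Since $\beta_1$ is affine,
$$\beta_1(0)=\beta_1(1000)+\beta_1(0100)-\beta_1(1100)<q.$$
Likewise $\beta_2(0)<q$. So $11$ is a spurious local minimum at $x=0$. ∎

In the other direction, raising $\theta$ above $1$ makes a plain single-spin quench fast. It costs only polynomially many auxiliaries.

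**Proposition 5.4.** If $\mathrm{LP}_1$ is feasible for $(n,m,f)$, then every $\mathrm{LP}_\theta$ is feasible after adding $\mathrm{poly}(n,m)$ auxiliary spins.

*Proof.* $\mathrm{LP}_1$ has $O(m(n+m))$ variables and bounded integer coefficients. By Cramer's rule, it has a solution of polynomial bit length. By (3), the best move of at most two spins multiplies $E$ by at most $1-1/m^2$. Repeating this move computes $f(x)$ in polynomial time. Hence $f$ has a NAND circuit of polynomial size, with a distinct gate for each output.

We now use the familiar encoding by geometrically decreasing weights (compare [2]). Order the gates topologically. In $\{0,1\}$ coordinates, let gate $k$ have value $y_k$ and arguments $y_k',y_k''$, and put
$$H=\sum_kR^{-k}y_k(2y_k'+2y_k''-3).$$
If $k$ is the first wrong gate, its term contributes at least $R^{-k}$ to $E$ and nothing to $Q$. Earlier terms contribute nothing. Each later term $j$ contributes at most $4R^{-j}$ in absolute value to each of $E$ and $Q$. So $E+\theta Q>0$ once $R>5+4\theta$. ∎
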